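# Real-Time D-CCA: Common and Distinctive Parts of Stationary Signals without Looking Ahead

Claude

*Autonomous unpublished manuscript*

## Abstract

Decomposition-based canonical correlation analysis (D-CCA) splits two signals, within their own span, into common parts that span one space and distinctive parts that are uncorrelated. It assumes independent samples, and its extension to general dynamic factor models was left open. Applying it frequency by frequency requires future observations. We show that for every jointly stationary, purely nondeterministic pair of signals with bounded spectrum, all three D-CCA constraints can be met by one-sided filters, with orthogonality at all leads and lags. A closed-form solution reduces to D-CCA in the absence of serial dependence. A second construction has standardized common variance within a factor of the two-sided minimum that depends only on the smaller dynamic rank. It needs no smoothness, rationality or bound on the coherences. We then drop the common-span constraint and allow any number of signals whose innovations have full joint rank. The least real-time common variance is the value of a convex program and is at most 6 times the two-sided minimum. For two signals the worst-case ratio lies between 2 and 5/2. An example shows that the symmetry and the variance-reducing property of D-CCA cannot be kept in real time. All results are at the population level.

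**Keywords:** canonical coherence, common structure, distinctive structure, general dynamic factor model, one-sided filter.

## 1 Introduction

High-dimensional datasets are often recorded together over time. Examples are simultaneous brain recordings in two modalities and economic panels from two regions. We consider two such panels that follow general dynamic factor models (GDFM; Forni et al., 2000), and seek a decomposition

$$y_k(t)=x_k(t)+e_k(t)=c_k(t)+d_k(t)+e_k(t)\in\mathbb R^{p_k},\qquad k=1,2.\tag{1}$$

Here $e_k$ is noise. The signal $x_k$ is driven by a few shocks and their lags, and $c_k$ and $d_k$ are its common and distinctive parts.

For independent samples, Shu, Wang and Zhu (2020) argued that the two distinctive parts should be uncorrelated, since otherwise they still hold shared information. Their D-CCA achieves this with common parts that span the same space, and it uses no variable outside the span of the signals. Later work treats more datasets (Shu, Qu and Zhu, 2022) or adds auxiliary variables (Shu, 2024), again for independent samples. Shu, Wang and Zhu (2020, Section 6) list the extension to the GDFM as an open direction.

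Let $\mathcal H_t(u)$ be the closed span of the entries of $u(s)$, $s\le t$, and let $\mathcal H(u)$ be the closed span over all times. The dynamic forms of the three D-CCA constraints are

$$\mathcal H(c_1)=\mathcal H(c_2),\tag{2}$$

$$\mathcal H(d_1)\perp\mathcal H(d_2),\tag{3}$$

$$\mathcal H_t(c_1,c_2,d_1,d_2)=\mathcal H_t(x_1,x_2)\quad\text{for every }t.\tag{4}$$

Constraint (4) says that the decomposition is available in real time, as forecasting and monitoring require. Meeting it together with (3) is not straightforward. Today's $d_1(t)$ must be uncorrelated with every future $d_2(s)$, although each signal may feed back on the other.

A toy example shows why existing methods do not suffice. Let $\varepsilon_1,\varepsilon_2$ be independent standardized white noises, let $0<a<1$, and put

$$x_1(t)=a\,\varepsilon_2(t-1)+\sqrt{1-a^2}\,\varepsilon_1(t),\qquad x_2(t)=\varepsilon_2(t).\tag{5}$$

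Static D-CCA sees no correlation and returns $d_k=x_k$, which violates (3). The block decomposition of Hallin and Liška (2011) takes its strongly common part from $\mathcal H(x_1)\cap\mathcal H(x_2)$, which is trivial here. One can also apply D-CCA to the frequency-domain canonical variables of Brillinger (1981). This gives (2) and (3), but $c_2(t)$ is then proportional to $x_2(t)+x_1(t+1)$, which violates (4). The one-sided GDFM methods of Forni et al. (2015, 2017) and Barigozzi, Hallin and Soccorsi (2019) recover signals and shocks from past data. They do not impose (3).

Our contributions are as follows. We measure a decomposition by its *cost*, the total variance of its common parts on a standardized scale.

- Constraints (2)–(4) can be met for every purely nondeterministic pair with bounded spectrum. A closed-form solution extends D-CCA (Theorem 1).
- They can be met at a cost of at most $\kappa r_1$ times the two-sided minimum, where $r_1$ is the smaller dynamic rank and $\kappa$ is an absolute constant (Theorem 2). Causally invertible filters cannot achieve such a bound.
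- Under (3) and (4) alone, for any number of signals of full joint rank, the least cost is the value of a convex program. For Gaussian signals, nonlinear and randomized real-time procedures do no better (Theorem 3).
- In the same setting, the least cost is at most 6 times the two-sided minimum, whatever the ranks and the number of signals. For two signals the best constant lies in $[2,5/2]$ (Theorem 4).

Least-squares decorrelation is classical in the static case (Eldar and Oppenheim, 2003). Transport to a prescribed Gaussian law has been studied with two-sided filters (Zorzi, 2020) and with bicausal couplings over a finite horizon (Gunasingam and Wong, 2024). Our target law is free apart from (3), and causality is imposed in one direction only. We are not aware of an earlier solution of (2)–(4), or of an earlier bound of the above kind.

Several tools are borrowed. We use approximation theorems of Douglas and Rudin (1969) and of Carathéodory; see Alpay et al. (2022) for the matrix form of the latter. Our use of it parallels the density of adapted maps among causal couplings (Beiglböck and Lacker, 2018). The trace–determinant comparison of spectral factors, and the device of raising small eigenvalues before factorizing, appear in Barclay (2004) and Ephremidze, Shargorodsky and Spitkovsky (2018).

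Section 2 defines the decompositions and gives the closed form. Section 3 contains the main theorems. Section 4 shows by example what real time rules out, and Section 5 discusses open questions. Proofs are in the supplementary material.

We use the following notation. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The $\ell$-th largest eigenvalue is $\lambda_\ell(\cdot)$, and $(A;B)$ stacks $A$ above $B$. A filter $F(L)$ in the lag operator is identified with the function $F(\zeta)$ on the unit circle, and $\int$ is the average over the circle. All such functions have real Fourier coefficients unless stated otherwise. We write $\langle F,G\rangle=\int\operatorname{tr}FG^*$, $\|F\|_2^2=\langle F,F\rangle$ and $\|F\|_\infty=\operatorname{ess\,sup}\|F(\zeta)\|$. The Hardy spaces $H^2\subset L^2$ and $H^\infty\subset L^\infty$ consist of the one-sided filters. A function $U\in H^\infty$ is *inner*, or all-pass, if $U^*U=I$ almost everywhere (a.e.).

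## 2 The Real-Time D-CCA Method

We allow $K\ge2$ signals, because some results hold for any $K$. The following assumption is in force throughout.

**Assumption 1.** *The nonzero signals $x_1,\dots,x_K$ have mean zero and are jointly weakly stationary and purely nondeterministic, with bounded spectral density.*

Each signal has a Wold representation $x_k=A_k(L)z_k$. Here $z_k$ is an $r_k$-dimensional white noise with identity covariance, $\mathcal H_t(z_k)=\mathcal H_t(x_k)$, and $A_k\in H^\infty$ has full column rank a.e. We call $r_k$ the dynamic rank and put $N=\sum_kr_k$. The stacked process $z=(z_1;\dots;z_K)$ has its own Wold representation

$$z=W(L)\varepsilon,\qquad W=(w_1;\dots;w_K),\tag{6}$$

where $\varepsilon$ is a $q$-dimensional standardized white noise with $\mathcal H_t(\varepsilon)=\mathcal H_t(z)$. The spectral density $R=WW^*$ has identity diagonal blocks. We say that the signals have *full joint rank* if $q=N$. For $K=2$ this means $\mathcal H(x_1)\cap\mathcal H(x_2)=\{0\}$.

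When $K=2$ we assume $r_1\le r_2$ and write $\rho=w_1w_2^*$. Its singular values $\rho_1(\zeta),\dots,\rho_{r_1}(\zeta)\in[0,1]$ are the canonical coherences.

### 2.1 Definition of common and distinctive processes

As in D-CCA, we decompose the standardized variables $z_k$ and pass both parts through the loadings $A_k(L)$. That last step preserves (2)–(4). From now on, $c_k$ and $d_k$ denote the parts of $z_k$.

A *decomposition* is an $N\times q$ function $V=(V_1;\dots;V_K)\in L^2$, with $d_k=V_k(L)\varepsilon$ and $c_k=z_k-d_k$. Its cost is

$$\operatorname{cost}(V)=\sum_kE\|c_k(t)\|^2=\|W-V\|_2^2.$$

It is *orthogonal* if $V_jV_k^*=0$ a.e. for $j\ne k$, which is (3). It is *real-time* if $V\in H^2$, which is (4). For $K=2$, it is *admissible* if it is orthogonal and real-time, and

$$c_1=B_1(L)c,\qquad c_2=B_2(L)c,\tag{7}$$

where $c$ is an $r_1$-dimensional process obtained from $\varepsilon$ by an $H^2$ filter, and each $B_k\in H^\infty$ has full column rank a.e. An admissible decomposition satisfies (2)–(4), and $c$ is its vector of common dynamic factors.

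Let $\mathcal E_{\rm two}$ be the infimum of the cost over orthogonal decompositions. Let $\mathcal E_{\rm rt}$ be the infimum over those that are also real-time. For $K=2$, put $\Delta=w_1^*w_1-w_2^*w_2$.

**Proposition 1 (Two-sided benchmark).** *For $K=2$,*

$$\mathcal E_{\rm two}=r_1-\int\sum_{\ell\le r_1}\lambda_\ell(\Delta)=\int\sum_{\ell\le r_1}\Big(1-\sqrt{1-\rho_\ell^2}\Big).\tag{8}$$

*Frequency-by-frequency D-CCA has cost $2\mathcal E_{\rm two}$.*

Thus $\mathcal E_{\rm two}$ is both the common variance that two-sided D-CCA assigns to each signal and the least total variance whose removal can give (3).

### 2.2 A closed-form decomposition

Let $K=2$. The two-sided solution diagonalizes $\Delta$ at each frequency. We diagonalize its average $\bar\Delta=\int\Delta$ instead.

*Step 1: split the shocks.* Rotate $\varepsilon=(\varepsilon_1;\varepsilon_2)$ so that its first $r_1$ coordinates correspond to a leading $r_1$-dimensional eigenspace of $\bar\Delta$. Partition $W=(W_{jk})$ accordingly. Then rotate $\varepsilon_1$ so that $W_{11}(0)$ is symmetric positive semidefinite.

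*Step 2: factor the cross responses.* Let $F$ be $W_{12}$ or $W_{21}$, and let $s\le r_1$ be its rank a.e. Take its inner–outer factorization $F=B_0h_0$, where $B_0$ is inner with $s$ columns. Choose $\zeta_0\in(-1,1)$ at which $B_0$ has rank $s$. Append to $B_0$ a set of $r_1-s$ constant real orthonormal columns that are orthogonal to those of $B_0(\zeta_0)$, and append as many zero rows to $h_0$. This gives

$$W_{12}=B_1h_2,\qquad W_{21}=B_2h_1.$$

In each product, insert a constant orthogonal matrix and its transpose so that $B_1(0)$ and $h_1(0)$ are symmetric positive semidefinite.

*Step 3: assemble.* Put $c_k=B_k(L)c$, where

$$c=h_1(L)\varepsilon_1+h_2(L)\varepsilon_2.\tag{9}$$

The distinctive parts are then

$$d_1=(W_{11}-B_1h_1)(L)\,\varepsilon_1,\qquad d_2=(W_{22}-B_2h_2)(L)\,\varepsilon_2.\tag{10}$$

**Theorem 1 (Existence).** *Let $K=2$.*

*(i) The decomposition (9)–(10) is admissible, and*

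$$E\|c(t)\|^2=\mathcal E_{\rm inn}:=r_1-\sum_{\ell\le r_1}\lambda_\ell(\bar\Delta).\tag{11}$$

*Its cost is at most $4\mathcal E_{\rm inn}$. If $W_{12}$ and $W_{21}$ have rank $r_1$, then $B_1$ and $B_2$ are inner and the cost is $2\mathcal E_{\rm inn}$.*

*(ii) If $(x_1;x_2)$ is serially uncorrelated, the decomposition is D-CCA.*

*(iii) Under full joint rank, $\mathcal E_{\rm inn}\le-\int\log\det R$. If all coherences are at most $\bar\rho<1$, then $\mathcal E_{\rm inn}\le\{2-\log(1-\bar\rho^2)\}\,\mathcal E_{\rm two}$.*

The quantity $-\int\log\det R$ is the measure of total linear dependence of Geweke (1982). Formulas (8) and (11) differ only in the order of averaging and diagonalizing.

### 2.3 Use with an estimated spectrum

In practice the filters are computed from an estimate $\widehat R$ and applied to an estimate $\tilde z$ of $z$ taken from the noisy panels. The next result applies to any admissible decomposition. It treats $\widehat R$ as fixed, for example because it comes from an independent training sample.

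**Proposition 2.** *Let $K=2$. Let $\widehat R$ be a spectral density with identity diagonal blocks and eigenvalues bounded away from zero. Let $\widehat W$ be its Wold factor, and let $\widehat V$ be admissible for $\widehat W$. Suppose that the spectral density of $\tilde z$ lies between $(1-\delta)\widehat R$ and $(1+\delta)\widehat R$, with $0\le\delta<1$. Put $\tilde d=(\widehat V\widehat W^{-1})(L)\tilde z$ and $\tilde c=\tilde z-\tilde d$.*

*Then (2) and (4) hold exactly for $\tilde z$, and the cost is within a factor $1\pm\delta$ of its value under $\widehat R$. Every correlation between an element of $\mathcal H(\tilde d_1)$ and an element of $\mathcal H(\tilde d_2)$ is at most $\delta$ in absolute value.*

## 3 Theoretical Properties of Real-Time Decompositions

The bound in Theorem 1(iii) deteriorates as a coherence approaches one, and this is not an artifact of the proof. Near-perfect coherence on a very narrow band can change the innovations $\varepsilon$ at all frequencies. The closed form then declares a fixed share of the variance common, although $\mathcal E_{\rm two}$ is almost zero (Proposition 4). Our main theorem shows that this can always be avoided.

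**Theorem 2 (Bounded cost under all three constraints).** *There is an absolute constant $\kappa$ such that every pair of signals satisfying Assumption 1 has an admissible decomposition with*

$$\operatorname{cost}\le\kappa\,r_1\,\mathcal E_{\rm two}.$$

*If $r_1=r_2$ and the joint rank is full, the factor $r_1$ can be omitted.*

If the signals share a factor exactly, then $\mathcal E_{\rm two}\ge1$ and the bound is immediate. The substance lies in the case of full joint rank. There we add a low-variance causal perturbation to $z$ that makes its spectrum well conditioned, and we split the innovations of the perturbed process. To preserve (2), the perturbation must enter along the common loadings, which in turn depend on the perturbation. A contraction argument resolves this circularity. The value of $\kappa$ that it gives is very large.

Without constraint (2), the optimum can be identified exactly and the constants are small.

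**Theorem 3 (Exact real-time optimum).** *For any $K$ and under full joint rank,*

$$\mathcal E_{\rm rt}=\inf\Big\{N-2\langle W,V\rangle+\int\operatorname{tr}\Phi\Big\},\tag{12}$$

*where the infimum is over $V\in H^2$ and integrable $\Phi=\operatorname{diag}(\Phi_1,\dots,\Phi_K)$, with blocks of sizes $r_k$, such that $\Phi\succeq VV^*$ a.e. For $K=2$,*

$$\mathcal E_{\rm rt}=\inf_{V\in H^2}\Big\{\|W-V\|_2^2+2\int\|V_1V_2^*\|_*\Big\}.\tag{13}$$

*Moreover, let $d$ be any mean-zero process that is jointly weakly stationary with $\varepsilon$. Suppose that its $K$ blocks are uncorrelated at all leads and lags, and that $d(t)$ is uncorrelated with $\varepsilon(s)$ for $s>t$. Then $E\|z(t)-d(t)\|^2\ge\mathcal E_{\rm rt}$.*

Problem (12) has an affine objective and a convex feasible set, although the orthogonality constraint is not convex. For Gaussian signals, the last statement covers all stationary nonlinear functions of the past and of independent auxiliary noise. Such procedures cannot improve on deterministic linear filters.

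**Theorem 4 (The price of real time).** *Under full joint rank, for all $K$ and all dynamic ranks,*

$$\mathcal E_{\rm two}\le\mathcal E_{\rm rt}\le6\,\mathcal E_{\rm two}.$$

*For $K=2$, the constant $6$ can be replaced by $5/2$, but not by any number below $2$.*

## 4 Three Examples

Each example has two scalar signals. The first gives the lower bound in Theorem 4.

**Proposition 3.** *For the signals (5), $\mathcal E_{\rm rt}=a^2$ and $\mathcal E_{\rm two}=1-\sqrt{1-a^2}$. Their ratio tends to $2$ as $a\to0$.*

In static D-CCA with canonical correlations below one, the signals can be recovered from the distinctive parts. The second example shows that Theorems 2 and 4 require giving up the real-time form of this property.

**Proposition 4.** *For $0<\tau<1$, let $\rho(e^{i\omega})=1-e^{-1/\tau^2}$ when $|\omega|\le\pi\tau$, and let $\rho=0$ elsewhere. Then $\mathcal E_{\rm two}\le\tau$. Every real-time orthogonal decomposition with $\mathcal H_t(d)=\mathcal H_t(z)$ has cost at least $1-\sqrt\tau-e^{-1/(2\tau)}$, and so does the closed form (9).*

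D-CCA and its two-sided extension have two further properties. They commute with relabeling the signals and changing their signs. They also satisfy $VV^*\preceq R$, so that removing the common part never increases the variance of a linear statistic. For the third example, let $0<a<1$ and

$$z(t)=\frac{\varepsilon(t)+aJ\varepsilon(t-1)}{\sqrt{1+a^2}},\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.\tag{14}$$

The process $Jz=(z_2;-z_1)$ has the same autocovariances as $z$. Hence any rule that is based on autocovariances, and commutes with relabeling and sign changes, gives a *symmetric* decomposition: $(Jz,Jd)$ has the same autocovariances as $(z,d)$.

**Proposition 5.** *For (14), no decomposition satisfying (2)–(4) is symmetric, and none satisfies $VV^*\preceq R$ a.e.*

## 5 Discussion

The three constraints of D-CCA can be met in real time, and doing so multiplies the standardized common variance by a bounded factor. Symmetry and variance reduction must in general be given up. In particular, the ties that can occur in Section 2.2 cannot all be broken symmetrically.

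Several questions remain open. We do not know whether the factor $r_1$ in Theorem 2 is ever needed, or what the best constants in Theorem 4 are. Our cost bounds concern the standardized scale and make no claim about variance in the units of $x_k$. Finally, Proposition 2 passes a spectral error bound on to the output, but we have not derived sampling rates for the first-stage GDFM estimates.

# Supplementary Material

## S.1 Lemmas and Technical Proofs

We use three standard facts (Wiener and Masani, 1957; Rozanov, 1967; Sz.-Nagy and Foiaş, 1970).

**(F1)** For $F,G\in L^2$, the processes $F(L)\varepsilon$ and $G(L)\varepsilon$ have the same closed span if and only if $F$ and $G$ have the same row space a.e. A nonzero function in a Hardy space is nonzero a.e. on the circle.

**(F2)** An integrable $S\succeq\alpha I$, with $\alpha>0$, factors as $S=\Psi\Psi^*$ with $\Psi\in H^2$ and $\Psi^{-1}\in H^\infty$. This *outer factor* is unique up to a constant orthogonal right factor, and $2\log|\det\Psi(0)|=\int\log\det S$. Under full joint rank the same identity holds for $W$ and $R$, and both sides are finite.

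**(F3)** Every $F\in H^\infty$ of rank $s$ a.e. has an inner–outer factorization $F=B_0h_0$, where $B_0$ is inner with $s$ columns and $h_0\in H^\infty$. Both factors are constant if $F$ is.

**Lemma S.1.** *Let $\alpha I\preceq S,\tilde S\preceq\beta I$ a.e., with $\alpha>0$. Let $\Psi,\tilde\Psi$ be their outer factors, normalized to be upper triangular with positive diagonal at $\zeta=0$. Then*

$$\|\Psi-\tilde\Psi\|_2\le\beta\alpha^{-3/2}\|S-\tilde S\|_2.$$

*Proof.* Let $n$ be the matrix size. Put $Y=\Psi^{-1}\tilde\Psi$ and $M=YY^*\succeq(\alpha/\beta)I$. The eigenvalues of $Y(0)$ are positive, so

$$\operatorname{tr}Y(0)\ge n+\log\det Y(0)=n+\tfrac12\int\log\det M.$$

Using $t-1-\log t\le(t-1)^2/t$, we obtain

$$\|Y-I\|_2^2=\int\operatorname{tr}M-2\operatorname{tr}Y(0)+n\le\int\operatorname{tr}(M-I-\log M)\le\frac\beta\alpha\|M-I\|_2^2.$$

Finally, $\|M-I\|_2\le\alpha^{-1}\|S-\tilde S\|_2$ and $\|\Psi-\tilde\Psi\|_2\le\sqrt\beta\,\|Y-I\|_2$. □

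**Lemma S.2.** *For every matrix function $\Gamma\in L^\infty$ and every $\delta>0$, there are a scalar inner function $b$ and $G\in H^\infty$ with $\|G-b\Gamma\|_\infty\le\delta$.*

*Proof.* Douglas and Rudin (1969) show that the quotients $f/b$, with $f\in H^\infty$ and $b$ inner, are norm-dense in complex scalar $L^\infty$. Apply this to each entry and take a common denominator. This gives $b_0,G_0$ with the stated bound, but possibly with complex coefficients. Let $\sharp$ denote conjugation of the Fourier coefficients. Since $\Gamma^\sharp=\Gamma$, the functions $b=b_0b_0^\sharp$ and $G=(b_0^\sharp G_0+b_0G_0^\sharp)/2$ have real coefficients and satisfy the same bound. □

The next lemma is Carathéodory's theorem. We recall its proof by Schur's algorithm to check that the coefficients stay real.

**Lemma S.3.** *Let $U\in H^\infty$ be square with $\|U\|_\infty<1$. For each $n$ there is a square inner function $U^{(n)}$ with the same first $n$ Taylor coefficients as $U$.*

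*Proof.* For a real matrix $A$ with $\|A\|<1$, consider the Möbius map

$$M_A(X)=A+(I-AA^\top)^{1/2}X(I+A^\top X)^{-1}(I-A^\top A)^{1/2}.$$

It is holomorphic near the closed unit ball of matrices. It preserves the open ball and the unitary matrices, and its inverse is $M_{-A}$. With $A=U(0)$, we can write $M_{-A}(U)=\zeta U'$, where $U'\in H^\infty$ and $\|U'\|_\infty<1$. Take the identity for $n=0$, and inductively take $U^{(n)}=M_A(\zeta\,U'^{(n-1)})$. Every operation preserves real coefficients. □

**Proof of Proposition 1.** The argument is the one used for two-state discrimination by Helstrom (1976). Fix $\zeta$, and let $\Pi$ project onto the row space of $V_1$. Orthogonality gives $V_2\Pi=0$, so

$$\|W-V\|_F^2\ge\|w_1(I-\Pi)\|_F^2+\|w_2\Pi\|_F^2=r_1-\operatorname{tr}\Delta\Pi.\tag{S.1}$$

The matrix $\Delta$ is a difference of two projections whose principal cosines are the $\rho_\ell$. Its $r_1$ largest eigenvalues are therefore $(1-\rho_\ell^2)^{1/2}$, and the others are nonpositive. This gives the lower bound in (8). It is attained by $V=(w_1\Pi;w_2(I-\Pi))$, where $\Pi$ is the positive spectral projection of $\Delta$.

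Let $\rho=\sum_\ell\rho_\ell u_\ell v_\ell^*$ be a singular value decomposition. The $\ell$-th common variable of frequency-by-frequency D-CCA has transfer function

$$\frac12\Big(1-\sqrt{\frac{1-\rho_\ell}{1+\rho_\ell}}\Big)(u_\ell^*w_1+v_\ell^*w_2).\tag{S.2}$$

Its squared norm is $1-(1-\rho_\ell^2)^{1/2}$. It enters the two signals through the orthonormal loadings $u_\ell$ and $v_\ell$, so the cost is $2\mathcal E_{\rm two}$. □

**Proof of Theorem 1.** (i) Subtracting $B_k(L)c$ from $z_k$ gives (10). Thus $d_1$ and $d_2$ are one-sided filters of uncorrelated white noises. Each $B_k$ has full column rank at a point of the disc. Applying (F1) to a minor shows that it has full column rank a.e. The decomposition is therefore admissible.

By construction, $h_1^*h_1=W_{21}^*W_{21}$ and $h_2^*h_2=W_{12}^*W_{12}$. Let $\Pi$ project onto the first $r_1$ coordinates. The identity in (S.1) gives

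$$E\|c(t)\|^2=\|W_{12}\|_2^2+\|W_{21}\|_2^2=r_1-\operatorname{tr}\bar\Delta\Pi=\mathcal E_{\rm inn}.$$

Up to a rotation, $B_k$ consists of two blocks with orthonormal columns, so $\|B_k\|_\infty^2\le2$. If no column was appended, $B_k$ is inner. The statements on the cost follow.

(ii) Now $W$ is constant. The construction commutes with rotations of $z_1$ and $z_2$, so we may take their entries to be the canonical variables. For a pair with $\rho_\ell<1$, define orthonormal variables $\varepsilon_{1\ell},\varepsilon_{2\ell}$ by

$$z_{1\ell}=a_\ell\varepsilon_{1\ell}+b_\ell\varepsilon_{2\ell},\qquad z_{2\ell}=b_\ell\varepsilon_{1\ell}+a_\ell\varepsilon_{2\ell},$$

where $a_\ell\pm b_\ell=\sqrt{1\pm\rho_\ell}$. On this plane, $\Delta=(a_\ell^2-b_\ell^2)\operatorname{diag}(1,-1)$. For $\rho_\ell=1$, put $\varepsilon_{1\ell}=z_{1\ell}=z_{2\ell}$ and $a_\ell=b_\ell=1$. This direction has eigenvalue $0$. The unpaired entries of $z_2$ have eigenvalue $-1$.

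Hence $(\varepsilon_{1\ell})_{\ell\le r_1}$ is the vector selected in Step 1, with $W_{11}=\operatorname{diag}(a_\ell)\succ0$. In Step 2, $B_1$ is orthogonal and positive semidefinite, so $B_1=I$ and $h_2=W_{12}$. Also $h_1=\operatorname{diag}(b_\ell)$. The $\ell$-th entry of $c$ is $z_{1\ell}$ if $\rho_\ell=1$, and otherwise it is

$$b_\ell(\varepsilon_{1\ell}+\varepsilon_{2\ell})=\frac{b_\ell}{\sqrt{1+\rho_\ell}}(z_{1\ell}+z_{2\ell}).$$

This is the D-CCA variable (S.2), and it vanishes when $b_\ell=0$. When $b_\ell>0$, the equation $B_2h_1=W_{21}$ makes the $\ell$-th column of $B_2$ the $\ell$-th unit vector. So both $c_1$ and $c_2$ agree with D-CCA.

(iii) By Ky Fan's principle, $\mathcal E_{\rm inn}\le\|W_{12}\|_2^2+\|W_{21}\|_2^2$ for every rotation of $\varepsilon$. Choose the rotation that makes $W(0)$ symmetric positive definite. Then

$$\mathcal E_{\rm inn}\le\|W-I\|_2^2=2N-2\operatorname{tr}W(0)\le-2\log\det W(0)=-\int\log\det R.$$

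With $s_\ell=(1-\rho_\ell^2)^{1/2}$, we have $\det R=\prod_\ell s_\ell^2$. The last claim follows from (8) and the inequality $-\log s\le(1-s)(1-\log s)$ on $(0,1]$. □

**Proof of Proposition 2.** The filter $\widehat V\widehat W^{-1}$ lies in $H^2$, which gives (4). The common parts keep the form (7), which gives (2). Every linear statistic has variance within a factor $1\pm\delta$ of its variance under $\widehat R$, which proves the claim on the cost.

Let $u\in\mathcal H(\tilde d_1)$ and $v\in\mathcal H(\tilde d_2)$ have unit variances and correlation $\gamma\ge0$. Under $\widehat R$, the statistics $u+v$ and $u-v$ have the same variance $\nu$. Hence $2+2\gamma\le(1+\delta)\nu$ and $2-2\gamma\ge(1-\delta)\nu$, so $\gamma\le\delta$. □

**Proof of Theorem 2.** If $q<N$, the largest coherence equals one a.e., so $\mathcal E_{\rm two}\ge1$. The choice $c=z_1$, $B_1=I$, $B_2=(I;0)$ has $d_1=0$. It is admissible and has cost $2r_1$.

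Now let $q=N$ and $\eta=\|\rho\|_2$. By (8), $\eta^2\le2\mathcal E_{\rm two}$. If $\eta=0$, take $c=0$. Otherwise put

$$\delta=\min\{1/16,\ \eta/\sqrt{r_1}\},\qquad\Lambda=10^6.$$

Below, $\lesssim$ hides only absolute constants.

*Step 1: a causal perturbation.* The matrix $\Sigma=(I-\rho\rho^*)^{1/2}$ is invertible a.e. With $T=\Sigma^{-1}(w_1-\rho w_2)$, the matrix $(T;w_2)$ is unitary. Let $P(\zeta)$ be the spectral projection of $\rho\rho^*$ for the eigenvalues above $3/4$, so that $\int\operatorname{tr}P\le4\eta^2/3$. Lemma S.2 gives a scalar inner $b$ and $G\in H^\infty$ with $\|G-2bPT\|_\infty\le\delta$. Thus

$$\|G\|_\infty\le3,\qquad\|G\|_2\le4\eta/\sqrt3+\sqrt{r_1}\,\delta\le4\eta.\tag{S.3}$$

We have

$$W+\begin{pmatrix}2bPT\\0\end{pmatrix}=\begin{pmatrix}\Sigma+2bP&\rho\\0&I\end{pmatrix}\begin{pmatrix}T\\w_2\end{pmatrix}.$$

The matrices $\Sigma$ and $P$ commute, and $|b|=1$. The singular values of $\Sigma+2bP$ are therefore at least $3/2$ on the range of $P$ and at least $1/2$ on its complement. So the inverse of the block triangular matrix has norm at most $4$. Also $\|W\|_\infty\le\sqrt2$.

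Let $\mathcal X$ be the set of $r_2\times N$ functions $X\in H^\infty$ with $\|X\|_\infty\le1/16$. It is complete in the norm $\|\cdot\|_2$. The preceding bounds show that, for $X\in\mathcal X$, all singular values of

$$F_X=W+(G;X)$$

lie in $[1/8,4]$ a.e.

*Step 2: factorization.* Let $\Psi_X$ be the outer factor of $F_XF_X^*$, normalized as in Lemma S.1. Let $O$ rotate each coordinate plane $(\ell,r_1+\ell)$, $\ell\le r_1$, by the angle $\delta$. Then $\|O-I\|_F\le\sqrt{2r_1}\,\delta\le\sqrt2\,\eta$. Put $\Omega^X=\Psi_XO$.

Since $\Psi_X(0)$ is upper triangular and invertible, the block $\Omega^X_{21}(0)$ is an invertible matrix times $(I;0)\sin\delta$. It therefore has full column rank. For $X,Y\in\mathcal X$ we have $\|F_XF_X^*-F_YF_Y^*\|_2\le8\|X-Y\|_2$. Lemma S.1 with $\alpha=1/64$ and $\beta=16$ gives

$$\|\Omega^X-\Omega^Y\|_2\le2^{16}\|X-Y\|_2.\tag{S.4}$$

Next apply Lemma S.1 to $F_XF_X^*$ and $I$. Since $\|R-I\|_2=\sqrt2\,\eta$, it follows from (S.3) that

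$$\|\Omega^X-I\|_2\lesssim\eta+\|X\|_2.\tag{S.5}$$

*Step 3: aligning the perturbation with the loadings.* We find $X\in\mathcal X$, an $r_1\times r_1$ function $h\in H^2$, and an $r_2\times r_1$ function $B\in H^\infty$ of full column rank a.e., such that

$$X=BG,\qquad\Omega^X_{21}=Bh,\qquad\|B\|_\infty\le1/\Lambda.\tag{S.6}$$

Any such $X$ has $\|X\|_2\le\|G\|_2\le4\eta$, so (S.5) gives $\|\Omega^X-I\|_2\lesssim\eta$.

If $r_1=r_2$, take $B=I/\Lambda$, $X=G/\Lambda$ and $h=\Lambda\Omega^X_{21}$. Then $\|h\|_2\lesssim\eta$.

In general, define for $X\in\mathcal X$ the bounded scalar function

$$u_X(\zeta)=\delta+\|G(\zeta)\|_F+\|\Omega^X_{21}(\zeta)\|_F.$$

Let $\tilde u_X$ be its conjugate function, and put $g_X=\Lambda(u_X+i\tilde u_X)\in H^2$. The coefficients of $g_X$ are real because $u_X(\bar\zeta)=u_X(\zeta)$. Its real part is at least $\Lambda\delta$ throughout the disc, so $1/g_X\in H^\infty$. On the circle, $|g_X|\ge\Lambda u_X$. Hence $B_X=\Omega^X_{21}/g_X$ lies in $H^\infty$ with $\|B_X\|_\infty\le1/\Lambda$, and $X\mapsto B_XG$ maps $\mathcal X$ into itself.

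For $X,Y\in\mathcal X$,

$$B_XG-B_YG=(\Omega^X_{21}-\Omega^Y_{21})\frac{G}{g_X}+\frac{\Omega^Y_{21}}{g_Y}\,\frac{G}{g_X}\,(g_Y-g_X).$$

Both $G/g_X$ and $\Omega_{21}^Y/g_Y$ have Frobenius norm at most $1/\Lambda$ a.e. Passing to the conjugate function does not increase the $L^2$ norm, so

$$\|g_X-g_Y\|_2\le\sqrt2\,\Lambda\|u_X-u_Y\|_2\le\sqrt2\,\Lambda\|\Omega^X-\Omega^Y\|_2.$$

With (S.4), this gives

$$\|B_XG-B_YG\|_2\le\frac{(1+\sqrt2)2^{16}}{\Lambda}\|X-Y\|_2\le\tfrac12\|X-Y\|_2.$$

The map therefore has a fixed point $X$. Take $B=B_X$ and $h=g_XI_{r_1}$. By Step 2, $B(0)$ has full column rank, so $B$ has full column rank a.e. Thus (S.6) holds, and

$$\|h\|_2\le\sqrt{2r_1}\,\Lambda\|u_X\|_2\lesssim\sqrt{r_1}\,\eta.$$

*Step 4: the decomposition.* Write $\Omega=\Omega^X$. The function $U=(U_1;U_2)=\Omega^{-1}F_X$ lies in $H^\infty$ and is unitary a.e. Define

$$V_1=(\Omega_{11}-h)U_1,\qquad V_2=(\Omega_{22}-B\Omega_{12})U_2.$$

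Both lie in $H^2$, and $V_1V_2^*=0$ because $U_1U_2^*=0$. From $W=\Omega U-(G;BG)$ and (S.6),

$$w_1-V_1=hU_1+\Omega_{12}U_2-G,\qquad w_2-V_2=B(w_1-V_1).$$

The decomposition is therefore admissible, with $c=c_1$, $B_1=I$ and $B_2=B$. Its cost is at most

$$2\big(\|h\|_2+\|\Omega_{12}\|_2+\|G\|_2\big)^2.$$

This is $\lesssim r_1\eta^2$ in general, and $\lesssim\eta^2$ when $r_1=r_2$. Since $\eta^2\le2\mathcal E_{\rm two}$, the theorem follows. □

**Proof of Theorem 3.** If $V$ is real-time and orthogonal, then $(V,VV^*)$ is feasible in (12), and its objective equals $\operatorname{cost}(V)$.

Conversely, let $(V,\Phi)$ be feasible and let $\delta>0$. Factor each block of $\Phi_\delta=(1+\delta)\Phi+\delta I$ by (F2). This gives a block diagonal $\Psi\in H^2$ with $\Psi\Psi^*=\Phi_\delta$ and $\Psi^{-1}\in H^\infty$. The function $U=\Psi^{-1}V$ lies in $H^2$ and satisfies $UU^*\preceq(1+\delta)^{-1}I$. It is square because $q=N$.

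Take $U^{(n)}$ from Lemma S.3 and put $V^{(n)}=\Psi U^{(n)}\in H^2$. Then $V^{(n)}V^{(n)*}=\Phi_\delta$, so $V^{(n)}$ is exactly orthogonal. Its cost is

$$N-2\langle\Psi^*W,U^{(n)}\rangle+\int\operatorname{tr}\Phi_\delta.$$

The sequence $U^{(n)}$ is bounded and converges coefficientwise to $U$, so it converges weakly in $L^2$. Since $\Psi^*W\in L^2$, the inner product tends to $\langle W,V\rangle$. Letting $\delta\to0$ proves (12).

The objective in (12) equals $\|W-V\|_2^2+\int\operatorname{tr}(\Phi-VV^*)$. Let $K=2$ and $M=V_1V_2^*$. A positive semidefinite matrix with off-diagonal block $-M$ has trace at least $2\|M\|_*$. Equality holds for the diagonal blocks $(MM^*)^{1/2}$ and $(M^*M)^{1/2}$. This proves (13).

For the last claim, project $d$ onto $\mathcal H(\varepsilon)$ to write $d=V(L)\varepsilon+d'$, where $d'$ is uncorrelated with $\varepsilon$ at all lags. The hypothesis gives $V\in H^2$. The spectral measure of $d$ is block diagonal, and the density $\Phi$ of its absolutely continuous part satisfies $\Phi\succeq VV^*$. Hence

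$$E\|z(t)-d(t)\|^2=N-2\langle W,V\rangle+E\|d(t)\|^2\ge N-2\langle W,V\rangle+\int\operatorname{tr}\Phi\ge\mathcal E_{\rm rt}.\quad\square$$

**Proof of Theorem 4.** Clearly $\mathcal E_{\rm two}\le\mathcal E_{\rm rt}$.

*A feasible point.* Form $R_c$ from $R$ by replacing every eigenvalue below $1/4$ by $1/2$, and put $D=R_c-R\succeq0$. Let $W_c$ be the outer factor of $R_c$ with $W_c(0)\succ0$. Then $V=W_c^{-1}W$ and $\Phi=I$ are feasible in (12). Since $W_c^{-1}R=W_c^*-W_c^{-1}D$,

$$\mathcal E_{\rm rt}\le2N-2\operatorname{tr}W_c(0)+2\int|\operatorname{tr}W_c^{-1}D|.$$

The matrix $W_c^{-1}$ is a unitary matrix times $R_c^{-1/2}$, and $R_c^{-1/2}D=\sqrt2\,D$. So $|\operatorname{tr}W_c^{-1}D|\le\sqrt2\operatorname{tr}D$. Also $2N-2\operatorname{tr}W_c(0)\le-\int\log\det R_c$. Therefore

$$\mathcal E_{\rm rt}\le\int\sum_{i=1}^N\psi(\lambda_i(R)),\qquad\psi(\lambda)=\begin{cases}-\log\lambda,&\lambda\ge1/4,\\ \log2+\sqrt2(1-2\lambda),&\lambda<1/4.\end{cases}\tag{S.7}$$

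*General $K$.* We claim that $\psi(t^2)+t^2-1\le3(1-t)^2$ for $t\ge0$. For $t\ge1/2$, this follows from $\log t\ge(t-1)-(t-1)^2$. For $t<1/2$, the right side minus the left side is

$$3(1-t)^2+(2\sqrt2-1)t^2-(\log2+\sqrt2-1).$$

This expression decreases on $[0,1/2]$ and exceeds $0.09$ at $t=1/2$, which proves the claim. Since $\operatorname{tr}R=N$, (S.7) now gives

$$\mathcal E_{\rm rt}\le6\int(N-\operatorname{tr}R^{1/2}).$$

It remains to bound this integral by $\mathcal E_{\rm two}$. Let $V$ be orthogonal, fix $\zeta$, and let $\Pi_k$ project onto the row space of $V_k$. Each $w_k\Pi_k$ is a contraction, so

$$\|W-V\|_F^2\ge N-\sum_k\|w_k\Pi_k\|_F^2\ge N-\sum_k\|w_k\Pi_k\|_*.$$

Let $Z_k$ be the partial isometry in the polar decomposition of $w_k\Pi_k$. The row spaces of the $Z_k$ are mutually orthogonal, so $Z=(Z_1;\dots;Z_K)$ is a contraction. Hence

$$\sum_k\|w_k\Pi_k\|_*=\operatorname{tr}WZ^*\le\|W\|_*=\operatorname{tr}R^{1/2}.$$

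This gives $\mathcal E_{\rm two}\ge\int(N-\operatorname{tr}R^{1/2})$, as required.

*Two signals.* The eigenvalues of $R$ are the $1\pm\rho_\ell$, together with $r_2-r_1$ ones. By (8) and (S.7), it suffices to show that

$$\psi(1+x)+\psi(1-x)\le\tfrac52(1-s),\qquad s=\sqrt{1-x^2},\quad0\le x\le1.$$

For $x\le3/4$ we have $s>0.64$. The left side is then $-2\log s\le2(1-s)/\sqrt s\le\frac52(1-s)$.

For $x>3/4$, the left side is $\log\{2/(1+x)\}+\sqrt2(2x-1)$. At $x=3/4$ this expression is below $0.841$, while the right side exceeds $0.846$. On $[3/4,1)$ its derivative is below $2\sqrt2$, while that of the right side is $5x/(2s)\ge15/(2\sqrt7)>2\sqrt2$.

Proposition 3 shows that no constant below $2$ is possible. □

**Proof of Proposition 3.** Put $s=\sqrt{1-a^2}$, so that $w_1=(s,a\zeta)$ and $w_2=(0,1)$. Then $|\rho|=a$, and (8) gives $\mathcal E_{\rm two}=1-s$. The choice $V=\operatorname{diag}(s,1)$ has cost $a^2$.

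Write any real-time orthogonal decomposition as $V=\operatorname{diag}(s,1)+D$, where $D\in H^2$ has rows $D_1,D_2$. Orthogonality reads

$$D_{12}+s\overline{D_{21}}+D_1D_2^*=0.$$

Multiply by $\bar\zeta$ and integrate. The second term vanishes because $D_{21}\in H^2$, so $|\int\bar\zeta D_{12}|\le\|D_1\|_2\|D_2\|_2$. Consequently

$$\operatorname{cost}(V)=a^2-2a\int\bar\zeta D_{12}+\|D_1\|_2^2+\|D_2\|_2^2\ge a^2.\quad\square$$

**Proof of Proposition 4.** Formula (8) gives $\mathcal E_{\rm two}\le\tau$. Let $f_\pm$ be the outer functions with $|f_\pm|^2=1\pm\rho$ and $f_\pm(0)>0$. We may take $w_1=(f_+,f_-)/\sqrt2$ and $w_2=(f_+,-f_-)/\sqrt2$. Then $\bar\Delta$ has eigenvalues $\pm|\langle f_+,f_-\rangle|$.

We have $f_-(0)=e^{-1/(2\tau)}$ and $\|f_-\|_2\le1$. Since $f_+(0)\ge1$, we also have $\|f_+-1\|_2^2\le\tau$. Therefore

$$\mathcal E_{\rm inn}=1-|\langle f_+,f_-\rangle|\ge1-\sqrt\tau-e^{-1/(2\tau)}.$$

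In the scalar case $|B_1|=|B_2|=1$, so the closed form has cost $2\mathcal E_{\rm inn}$.

Now suppose that $\mathcal H_t(z)=\mathcal H_t(d_1)\oplus\mathcal H_t(d_2)$. The span of $\varepsilon(t)$ is then the orthogonal sum of the innovation spaces of $d_1$ and $d_2$. Each has dimension at most one, hence exactly one. Each $d_k$ is uncorrelated with all innovations of the other. So there is a constant rank-one projection $\Pi$ with $V_1(I-\Pi)=0$ and $V_2\Pi=0$. As in (S.1), the cost is at least $1-\operatorname{tr}\bar\Delta\Pi\ge\mathcal E_{\rm inn}$. □

**Proof of Proposition 5.** Here $W=(I+a\zeta J)/\sqrt{1+a^2}$ is invertible in $H^\infty$ and commutes with $J$. The cross-spectrum $\rho=a(\zeta-\bar\zeta)/(1+a^2)$ is nonzero a.e. Let $V$ satisfy (2)–(4), and put $C=W-V\in H^2$. By (2) and (F1), $\det C=0$ a.e. on the circle, and hence throughout the disc.

Suppose that the decomposition is symmetric. Then $VW^*$ commutes with $J$, and so does $C$. Thus $C=\alpha I+\beta J$, where $\alpha,\beta\in H^2$ and $\alpha^2+\beta^2=0$. Both functions are real on $(-1,1)$, so both vanish identically. Then $V=W$, which is not orthogonal.

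Suppose instead that $VV^*\preceq R$ a.e. Then $\Theta=W^{-1}V$ is analytic in the disc, with $\|\Theta\|_\infty\le1$ and $\det(I-\Theta)\equiv0$. Choose a real unit vector $p$ with $\Theta(0)p=p$. The maximum principle gives $p^\top\Theta p\equiv1$, so $\Theta p=\Theta^*p=p$. It follows that

$$\Theta\Theta^*=pp^\top+|\theta|^2(Jp)(Jp)^\top$$

for a scalar function $\theta$. Write $Wp=(u;v)$, so that $WJp=(v;-u)$. Orthogonality becomes $u\bar v-|\theta|^2v\bar u=0$. Taking imaginary parts gives $\operatorname{Im}(u\bar v)=0$ a.e. But then $\rho=u\bar v-v\bar u=0$ a.e., a contradiction. □
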